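\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\J}{\mathcal{J}_\kappa}
\newcommand{\net}[1]{\mathfrak{S}_\sigma^{#1}}
\newcommand{\wto}{\rightharpoonup}

\title{Symbolic Recovery of PDEs via Pointwise Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A physical law can be learned in symbolic form by fitting a network of rational and base functions, together with the state of the system, to noisy and incomplete measurements. Morina, Scholl and Holler showed that, as the measurements become complete and exact, this procedure recovers the state and a regularization-minimizing law, provided that the network can express an admissible law.

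We give a short proof of their theorem. The uniform bound that they assume on the states turns weak convergence into convergence almost everywhere, by the Hahn--Banach theorem. Dominated convergence then suffices to pass to the limit in the equation. The proof uses no compact embedding, no Aubin--Lions lemma and no Lipschitz estimate, and it applies to all continuous base functions.

Two conditions are tacit in the original proof: the state space is reflexive, and the regularization is finite at some admissible law. We state them and show that the theorem is false if either is omitted.
\end{abstract}

\section{Introduction}

The partial differential equation (PDE) that governs an observed process is often unknown, and the state of the process can usually be measured only indirectly. Determining both is an inverse problem. If the law is sought among symbolic expressions, the result can also be read and checked by a scientist. A basic question about any such method is whether it returns a correct law when the data become exact.

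Morina, Scholl and Holler \cite{MSH} answer this question for symbolic networks in a function space setting. The analytical obstacle is that the regularization yields only weak convergence of the states, while the law acts nonlinearly on the states and their derivatives. In this work we show that one of their standing assumptions removes this obstacle directly.

\subsection{Scope and contributions}

We consider the recovery of a state $u$ and a law $f$ with
\[
\partial_t u(t,x)=f(t,\J u(t,x)),\qquad (t,x)\in Q_T:=(0,T)\times\Omega,
\]
where $\J u$ lists the spatial derivatives of $u$ of order at most $\kappa$. Our contribution is a simpler proof of the reconstruction theorem \cite[Theorem 9]{MSH}, which is Theorem \ref{thm:main} below. No result of \cite{MSH} is used.

The state space $\cV$ in \cite{MSH} is assumed to satisfy $\|\J v\|_{L^\infty(Q_T)}\le c\|v\|_\cV$. There, this inequality serves to keep the inputs of the network in a bounded set. It also implies that $\J$ maps weakly convergent sequences to sequences that converge \emph{weakly}, and not just weak-$*$, in $L^\infty(Q_T)$. Such sequences converge almost everywhere. Hence we can pass to the limit inside any continuous nonlinearity.

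The hypotheses printed in \cite{MSH} admit two degenerate cases that the proof given there tacitly excludes. These are the time exponent $p=1$, for which $\cV$ is not reflexive, and a regularization that is infinite at every admissible parameter. We give a counterexample in each case and prove the theorem in all other cases.

\subsection{Novelty}

The proof in \cite[Appendices A and B]{MSH} first shows that rational functions depend continuously on their coefficients in the $\mathcal C^1$-norm. It then propagates bounds and Lipschitz constants through the layers, and compares two networks by a telescoping sum. Strong convergence of the states comes from a compact spatial embedding and the Aubin--Lions lemma, with two cases according to the order of the spaces.

The shortest earlier argument of this type that we know is due to Aarset, Holler and Nguyen \cite[Lemma 5]{AHN} and concerns standard networks. It needs only one local Lipschitz bound, taken jointly in the parameters and the input. It still relies on the compact embedding, the Aubin--Lions lemma and the case distinction.

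Here all of these steps are replaced by Lemma \ref{lem:ae}, which is proved in one paragraph, and by dominated convergence. The lemma itself is known; to our knowledge, its use in place of compactness in this problem is new. It also closes a gap. The theorem in \cite{MSH} is stated for continuous base functions, but its proof invokes \cite[Proposition 6]{MSH}, which requires them to be locally Lipschitz. Our proof covers, for instance, the base function $z\mapsto\sqrt{|z|}$.

\subsection{Organization}

Earlier work is discussed in Section \ref{sec:related}. Section \ref{sec:networks} defines the networks and states their continuity properties, and Section \ref{sec:learning} states the reconstruction results. The complete proofs are in Appendices \ref{app:reg} and \ref{app:main}. Appendix \ref{app:counter} contains the two counterexamples, on which the proofs do not depend.

\section{Related work}\label{sec:related}

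\paragraph{Symbolic model learning.}
The networks, the learning problem and the reconstruction theorem are those of \cite{MSH}. The networks generalize the EQL architecture \cite{EQL} and ParFam \cite{ParFam}. The function space framework goes back to \cite{AHN} and to Morina and Holler \cite{MH}. The latter work treats growing network classes, and its consistency proof also uses the Aubin--Lions lemma.

\paragraph{Variational regularization.}
Comparing a minimizer with an exact solution and then using weak lower semicontinuity is the standard convergence argument for Tikhonov regularization \cite{EKN,HKPS}. For all-at-once formulations, see \cite{Kaltenbacher} and \cite[Proposition 8]{AHN}. Appendix \ref{app:main} follows this argument, as does \cite{MSH}. From \cite[Lemma 5]{AHN} we take the view of a network as a single function of parameters and input. That proof also combines evaluation at a fixed time with dominated convergence, for a known physical term that is assumed to be weakly continuous.

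\paragraph{Weak convergence in $L^\infty$.}
On a finite measure space, weak convergence in $L^\infty$ implies norm convergence in $L^s$ for all $1\le s<\infty$. This is known as Zolezzi's theorem \cite{Zolezzi}; see also \cite{MT} and Grothendieck's work on the Dunford--Pettis property \cite{Grothendieck}. Convergence almost everywhere is shown by Toland \cite[Lemma 3.3]{Toland}, using Lebesgue points and the Hahn--Banach theorem. Our proof of Lemma \ref{lem:ae} is the same Hahn--Banach argument, with a countable union of null sets in place of Lebesgue's differentiation theorem.

\section{Symbolic networks}\label{sec:networks}

\subsection{Network design}

Fix a depth $L$, layer widths, degree bounds and $0<\epsilon\le1$. Fix also continuous maps $\sigma_1,\dots,\sigma_L$ between the corresponding Euclidean spaces, called base functions. A symbolic network is a function
\[
\net\theta:\R^n\to\R,\qquad
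\net\theta(z)=r_{L+1}\bigl((\sigma_L\circ r_L\circ\dots\circ\sigma_1\circ r_1)(z),\,z\bigr).
\]
Each component of each $r_i$ is a quotient $P_a/P_b$ of polynomials with coefficient vectors $a$ and $b$, where $\|b\|_2=1$ and $P_b\ge\epsilon$ everywhere. The parameter $\theta$ collects all coefficients, and $\Theta$ is the set of all such parameters.

The constraints on $b$ are closed, and under them $(a,b,z)\mapsto P_a(z)/P_b(z)$ is continuous. Since compositions of continuous maps are continuous,
\begin{equation}\label{eq:joint}
\Theta\text{ is closed in a Euclidean space, and }(\theta,z)\mapsto\net\theta(z)\text{ is continuous on }\Theta\times\R^n.
\end{equation}
Our proofs of the reconstruction results use no other property of the architecture.

\subsection{Extension to function space}

\subsubsection{Framework}

Let $T>0$, let $\Omega\subset\R^d$ be a bounded Lipschitz domain, and let $\kappa\in\mathbb N_0$. Put $\J v=(D^\beta v)_{|\beta|\le\kappa}$, and let $n-1$ be the number of its components. All vector spaces are real, and all notions of weak continuity are sequential.

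\begin{assumption}[Spaces]\label{ass:spaces}
Let $1\le q\le p<\infty$ and $1\le\hat q,r<\infty$. Let $V,\tilde V,W,Y$ be Banach spaces, with $V$ and $\tilde V$ separable and reflexive, and with continuous embeddings
\[
V\hookrightarrow\tilde V\hookrightarrow W,\qquad V\hookrightarrow W^{\kappa,1}(\Omega),\qquad L^{\hat q}(\Omega)\hookrightarrow W.
\]
Set $\cW=L^q(0,T;W)$, $\cY=L^r(0,T;Y)$ and
\[
\cV=\{v\in L^p(0,T;V):\partial_tv\in L^p(0,T;\tilde V)\},
\]
with any norm equivalent to $\|v\|_{L^p(0,T;V)}+\|\partial_tv\|_{L^p(0,T;\tilde V)}$. There is $c>0$ such that
\begin{equation}\label{eq:uniform}
\|\J v\|_{L^\infty(Q_T)}\le c\|v\|_\cV\qquad\text{for all }v\in\cV.
\end{equation}
\end{assumption}

These conditions follow from \cite[Assumption 4]{MSH}. That assumption further requires a space $W^{\kappa,\hat p}(\Omega)$ that is comparable with $\tilde V$ and into which $V$ embeds compactly. We use neither requirement.

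We record three standard facts about Bochner spaces (see \cite{DU}). First, $\partial_t:\cV\to\cW$ is bounded, since $q\le p$. Second, with $s=\max(q,\hat q)$, Fubini's theorem and H\"older's inequality give
\begin{equation}\label{eq:embedding}
L^s(Q_T)=L^s(0,T;L^s(\Omega))\hookrightarrow\cW.
\end{equation}
Third, $\cV$ is reflexive if $p>1$, since $v\mapsto(v,\partial_tv)$ identifies it with a closed subspace of the reflexive space $L^p(0,T;V)\times L^p(0,T;\tilde V)$.

\subsubsection{Regularity}

For $v\in\cV$ we write $\net\theta(\J v)$ for the function $(t,x)\mapsto\net\theta(t,\J v(t,x))$. By \eqref{eq:joint} and \eqref{eq:uniform} it is measurable and essentially bounded, so it belongs to $\cW$ by \eqref{eq:embedding}.

\begin{proposition}\label{prop:reg}
Let Assumption \ref{ass:spaces} hold and let $\theta_k\to\theta$ in $\Theta$. Then $\net{\theta_k}\to\net\theta$ in $L^\infty_{\mathrm{loc}}(\R^n)$. If also $v_k\wto v$ in $\cV$, then $\net{\theta_k}(\J v_k)\to\net\theta(\J v)$ in $\cW$.
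\end{proposition}
\begin{proof}
The proof is given in Appendix \ref{app:reg}.
\end{proof}

\section{Symbolic model learning}\label{sec:learning}

Given a full measurement operator $K^\dagger:\cV\to\cY$ and data $y^\dagger\in\cY$, one seeks a state and a law with
\begin{equation}\label{eq:pde}
\partial_tu=f(t,\J u),\qquad K^\dagger u=y^\dagger.\tag{$\mathcal E$}
\end{equation}
Only reduced operators $K^m:\cV\to\cY$ and noisy data $y^m\in\cY$, $m\in\mathbb N$, are available.

\subsection{Framework}

Denote the residual of the equation by $E(u,\theta)=\partial_tu-\net\theta(\J u)\in\cW$. For weights $\lambda^m,\mu^m>0$, the learning problem is
\begin{equation}\label{eq:min}
\min_{u\in\cV,\ \theta\in\Theta}\ \lambda^m\|E(u,\theta)\|_\cW^q+\mu^m\|K^mu-y^m\|_\cY^r+\cR(u,\theta).\tag{$\mathcal P^m$}
\end{equation}

\subsubsection{Structural requirements}

The following conditions are those of \cite[Assumption 7]{MSH}, together with the noise model used there.

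\begin{assumption}\label{ass:data}
\leavevmode

\underline{Measurements.} The operator $K^\dagger$ is injective and weak-strong continuous, each $K^m$ is weak-weak continuous, and
\begin{equation}\label{eq:consistent}
K^mv^m-K^\dagger v^m\to0\text{ in }\cY\quad\text{whenever $(v^m)_m$ converges weakly in }\cV.
\end{equation}

\underline{Admissible solution.} Problem \eqref{eq:pde} has a solution $(u^\dagger,f^\dagger)$ with $u^\dagger\in\cV$. The data satisfy $\|y^m-K^mu^\dagger\|_\cY^r\le\delta(m)$, where $\delta(m)\to0$.

\smallskip
\underline{Regularization.} We have $\cR(u,\theta)=\|u\|_\cV^p+\cR_0(\theta)$, where $\cR_0:\Theta\to[0,\infty]$ is proper, coercive and lower semicontinuous.
\end{assumption}

\begin{lemma}\label{lem:existence}
If Assumptions \ref{ass:spaces} and \ref{ass:data} hold with $p>1$, then \eqref{eq:min} has a solution for each $m$.
\end{lemma}
\begin{proof}
The proof is given in Appendix \ref{app:main}.
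\end{proof}

\subsubsection{Discussion of assumptions}

\paragraph{Reflexivity.}
The value $p=1$ is allowed in \cite[Assumption 4]{MSH}, but \cite[Appendix B]{MSH} extracts weakly convergent subsequences by reflexivity of $\cV$. We therefore state $p>1$. This condition enters the proof of Theorem \ref{thm:main} only to ensure that every subsequence of the reconstructed states has a weakly convergent subsequence. For $p=1$, our proof thus shows that the conclusion holds exactly when the states have this property. They need not have it (Appendix \ref{app:counter}).

\paragraph{Finite regularization.}
The proof in \cite{MSH} bounds the minimizers in terms of $\cR(u^\dagger,\theta^\dagger)$, where $\theta^\dagger$ represents an admissible law. This presupposes $\cR_0(\theta^\dagger)<\infty$, a condition that is explicit in \cite[Proposition 8]{AHN}. It is automatic for real-valued $\cR_0$, such as the $\ell^1$-norm, and cannot be dropped in general (Appendix \ref{app:counter}).

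\subsection{Main results}

Since $K^\dagger$ is injective, the data determine $u^\dagger$. The parameters of the admissible laws form the set
\[
\Theta^\dagger=\{\theta\in\Theta:\partial_tu^\dagger=\net\theta(\J u^\dagger)\}.
\]

\begin{theorem}[{Morina, Scholl and Holler \cite[Theorem 9]{MSH}}]\label{thm:main}
Let Assumptions \ref{ass:spaces} and \ref{ass:data} hold with $p>1$, and let $f^\dagger=\net{\theta^\dagger}$ for some $\theta^\dagger\in\Theta$ with $\cR_0(\theta^\dagger)<\infty$. Choose weights with
\[
\lambda^m\to\infty,\qquad\mu^m\to\infty,\qquad\mu^m\delta(m)\to0,
\]
and for each $m$ a solution $(u^m,\theta^m)$ of \eqref{eq:min}. Then $u^m\wto u^\dagger$ in $\cV$, and $(\theta^m)_m$ has a convergent subsequence. The limit $\tilde\theta$ of any convergent subsequence $(\theta^{m_l})_l$ lies in $\Theta$ and satisfies
\[
\partial_tu^\dagger=\net{\tilde\theta}(\J u^\dagger),\qquad
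\net{\theta^{m_l}}\to\net{\tilde\theta}\ \text{ in }L^\infty_{\mathrm{loc}}(\R^n),
\]
as well as $\cR(u^\dagger,\tilde\theta)\le\cR(u^\dagger,\theta)$ for all $\theta\in\Theta^\dagger$.
\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{app:main}.
\end{proof}

The identifiability condition of \cite{MSH} says that two laws which agree along $u^\dagger$ are equal. It is needed only for networks, and we obtain \cite[Corollary 10]{MSH} in the following form.

\begin{corollary}\label{cor:unique}
In the setting of Theorem \ref{thm:main}, suppose that $\net\theta=f^\dagger$ for all $\theta\in\Theta^\dagger$. Then the whole sequence $(\net{\theta^m})_m$ converges to $f^\dagger$ in $L^\infty_{\mathrm{loc}}(\R^n)$.
\end{corollary}
\begin{proof}
The proof is given in Appendix \ref{app:main}.
\end{proof}

\section{Conclusions}

Under the uniform bound \eqref{eq:uniform}, weakly convergent states converge almost everywhere, together with their spatial derivatives up to order $\kappa$. This reduces the reconstruction theorem of \cite{MSH} to dominated convergence and the usual comparison argument of regularization theory. As only \eqref{eq:joint} is used, the theorem holds for every jointly continuous family of laws with a closed, finite-dimensional parameter set. Growing architectures and convergence rates are not covered by this argument.

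\appendix

\section{Regularity of symbolic networks}\label{app:reg}

In the following lemma (cf.\ \cite[Lemma 3.3]{Toland}), weak convergence refers to the full dual space of $L^\infty(Q_T)$.

\begin{lemma}\label{lem:ae}
If $g_k\wto0$ in $L^\infty(Q_T)$, then $g_k\to0$ almost everywhere.
\end{lemma}
\begin{proof}
Fix a representative of each $g_k$. For each finite list of rational numbers $a_1,\dots,a_j$,
\[
\Bigl|\sum_{k=1}^ja_kg_k(\xi)\Bigr|\le\Bigl\|\sum_{k=1}^ja_kg_k\Bigr\|_{L^\infty(Q_T)}
\]
holds for all $\xi\in Q_T$ outside a null set. There are countably many lists, so one null set serves for all of them. Fix $\xi$ outside this set. By continuity, the inequality holds at $\xi$ for real coefficients too. Hence $\sum a_kg_k\mapsto\sum a_kg_k(\xi)$ is a well-defined bounded linear functional on the span of the $g_k$. By the Hahn--Banach theorem it extends to some $\ell\in L^\infty(Q_T)^*$, and so $g_k(\xi)=\ell(g_k)\to0$.
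\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:reg}]
The set $C=\{\theta,\theta_1,\theta_2,\dots\}$ is compact. For every closed ball $B\subset\R^n$, the map in \eqref{eq:joint} is therefore bounded and uniformly continuous on $C\times B$. This gives the first claim.

Let $v_k\wto v$. By \eqref{eq:uniform}, each component of $\J$ is a bounded linear map $\cV\to L^\infty(Q_T)$, so it preserves weak convergence. Lemma \ref{lem:ae} gives $\J v_k\to\J v$ almost everywhere, and \eqref{eq:joint} yields
\[
\net{\theta_k}(\J v_k)\to\net\theta(\J v)\quad\text{almost everywhere in }Q_T.
\]
Since $(v_k)_k$ is bounded in $\cV$, the inputs $(t,\J v_k(t,x))$ lie in one ball $B$ for all $k$ and almost all $(t,x)$. The displayed functions are thus bounded by one constant. By dominated convergence they converge in $L^s(Q_T)$, and by \eqref{eq:embedding} in $\cW$.
\end{proof}

\section{Proofs of identification results}\label{app:main}

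Since $\partial_t:\cV\to\cW$ is bounded and linear, Proposition \ref{prop:reg} shows that
\begin{equation}\label{eq:residual}
v_k\wto v,\quad\theta_k\to\theta\qquad\Longrightarrow\qquad E(v_k,\theta_k)\wto E(v,\theta)\ \text{ in }\cW.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:existence}]
The infimum is finite because $\cR_0$ is proper. A minimizing sequence is bounded by coercivity, so a subsequence satisfies $v_k\wto v$ in $\cV$ and $\theta_k\to\theta$ in $\Theta$. By \eqref{eq:residual}, the weak-weak continuity of $K^m$, and the weak lower semicontinuity of norms and of $\cR_0$, the pair $(v,\theta)$ is a minimizer.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{Comparison.} Put $\rho=\inf_{\theta\in\Theta^\dagger}\cR(u^\dagger,\theta)<\infty$. Comparing $(u^m,\theta^m)$ with the pairs $(u^\dagger,\theta)$, $\theta\in\Theta^\dagger$, gives
\begin{equation}\label{eq:energy}
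\lambda^m\|E(u^m,\theta^m)\|_\cW^q+\mu^m\|K^mu^m-y^m\|_\cY^r+\cR(u^m,\theta^m)\le\rho+\mu^m\delta(m).
\end{equation}
The right-hand side tends to $\rho$. Hence $(u^m)_m$ and $(\theta^m)_m$ are bounded, $E(u^m,\theta^m)\to0$, and $K^mu^m-y^m\to0$. The noise bound and \eqref{eq:consistent}, applied to the constant sequence $u^\dagger$, give $y^m\to K^\dagger u^\dagger$. Thus $K^mu^m\to K^\dagger u^\dagger$.

\smallskip
\textbf{The state.} Suppose that $u^{m_l}\wto\tilde u$ along some subsequence. Apply \eqref{eq:consistent} to the sequence that equals $u^m$ at the indices $m_l$ and $\tilde u$ at all other indices. With the weak-strong continuity of $K^\dagger$, this gives $K^{m_l}u^{m_l}\to K^\dagger\tilde u$. Therefore $K^\dagger\tilde u=K^\dagger u^\dagger$, and $\tilde u=u^\dagger$ by injectivity. As $\cV$ is reflexive, every subsequence of $(u^m)_m$ has a weakly convergent subsequence. Hence $u^m\wto u^\dagger$.

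\smallskip
\textbf{The law.} The bounded sequence $(\theta^m)_m$ has a convergent subsequence. Let $\theta^{m_l}\to\tilde\theta$ be any such subsequence. Then $\tilde\theta\in\Theta$ by closedness, and $\net{\theta^{m_l}}\to\net{\tilde\theta}$ in $L^\infty_{\mathrm{loc}}(\R^n)$ by Proposition \ref{prop:reg}. Since $E(u^m,\theta^m)\to0$, \eqref{eq:residual} gives $E(u^\dagger,\tilde\theta)=0$. Finally, by lower semicontinuity and \eqref{eq:energy},
\[
\cR(u^\dagger,\tilde\theta)\le\liminf_{l\to\infty}\cR(u^{m_l},\theta^{m_l})\le\rho.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:unique}]
Every subsequence of the bounded sequence $(\theta^m)_m$ has a convergent subsequence. By Theorem \ref{thm:main} its limit lies in $\Theta^\dagger$, so the corresponding networks converge locally uniformly to $f^\dagger$. Hence the whole sequence of networks does.
\end{proof}

\section{Necessity of the two tacit conditions}\label{app:counter}

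In both examples we take $T=1$, $\Omega=(0,1)$, $\kappa=0$, $\hat q=2$, $p=q=r$ and
\[
V=\tilde V=H^1(\Omega),\qquad W=Y=L^2(\Omega).
\]
Then $\cV=W^{1,p}(0,1;H^1(\Omega))\hookrightarrow L^\infty(Q_T)$. Assumption \ref{ass:spaces} holds, and so does all of \cite[Assumption 4]{MSH}, with $\hat p=2$. Let $K^\dagger:\cV\to\cY$ be the inclusion. It is injective, and it is weak-strong continuous by Lemma \ref{lem:ae} and dominated convergence.

Every architecture represents the constant functions. Fix $\theta_0$ with $\net{\theta_0}=0$, and let $\cR_0$ be $0$ at $\theta_0$ and $\infty$ elsewhere. This functional is proper, coercive and lower semicontinuous. We use $y^m=y^\dagger=K^\dagger u^\dagger$, $\delta(m)=0$ and $\lambda^m=\mu^m=m$ for $m\ge1$.

\paragraph{Infinite regularization.}
Let $p=2$, $K^m=K^\dagger$, $u^\dagger(t,x)=t$ and $f^\dagger=1$. Minimizers exist by Lemma \ref{lem:existence}, and all of them have $\theta^m=\theta_0$. The limiting law is $0$, whereas $\partial_tu^\dagger=1$.

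\paragraph{The exponent $p=1$.}
Let $p=1$ and $f^\dagger=\net{\theta_0}=0$, so that the regularization is finite at the true law. Let $B$ be the closed unit ball of $\cV$. Take for $u^\dagger$ a constant so large that $\|u-u^\dagger\|_\cY\ge1$ for all $u\in B$. We construct operators $K^m$ for which \eqref{eq:min} has a solution in $B$.

We use two classical theorems. Weakly convergent sequences in $\ell^1$ converge in norm (Schur; see \cite{Megginson}). The norm-attaining functionals on a Banach space are dense in its dual (Bishop and Phelps \cite{BP}).

Let $I_m=(2^{-m},2^{1-m})$. Let $e_m$ be $\cos(m\pi x)$ normalized in $H^1(\Omega)$, so that $\|e_m\|_{L^2(\Omega)}\le1/m$. Define
\[
N_m(u)=\|u\|_\cV+m\|\partial_tu\|_\cW,\qquad
a_m(u)=\int_{I_m}\langle\partial_tu(t),e_m\rangle_{H^1(\Omega)}\,\mathrm dt.
\]
Each $N_m$ is an equivalent norm on $\cV$; denote its dual norm by $N_m^*$. The function $\varphi_m(t)=2^m|I_m\cap(0,t)|\,e_m$ satisfies $a_m(\varphi_m)=1$ and $N_m(\varphi_m)\le C$, with $C$ independent of $m$. Hence $N_m^*(a_m)\ge1/C$. Since the intervals $I_j$ are disjoint, $u\mapsto(a_j(u))_j$ is a bounded linear map $\cV\to\ell^1$. If $v^m\wto v$, Schur's theorem therefore gives
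\[
|a_m(v^m)|\le|a_m(v)|+\sum_j|a_j(v^m-v)|\to0.
\]
Apply the Bishop--Phelps theorem to $(\cV,N_m)$ and normalize. This yields $b_m\in\cV^*$ and $w_m\in\cV$ with
\[
N_m^*(b_m)=b_m(w_m)=N_m(w_m)=1,\qquad
\bigl\|b_m-a_m/N_m^*(a_m)\bigr\|_{\cV^*}\le1/m.
\]
For every weakly convergent sequence $(v^m)_m$ we have $|b_m(v^m)|\le C|a_m(v^m)|+\|v^m\|_\cV/m\to0$. The operators
\[
K^mu=K^\dagger u-b_m(u)\,(K^\dagger u-y^\dagger)
\]
thus satisfy \eqref{eq:consistent}. They are weak-weak continuous and $K^mu^\dagger=y^\dagger$, so Assumption \ref{ass:data} holds.

The objective of \eqref{eq:min} is infinite for $\theta\ne\theta_0$, and at $(u,\theta_0)$ it equals
\[
N_m(u)+m\,|1-b_m(u)|\,\|u-u^\dagger\|_\cY.
\]
For $u\notin B$ this exceeds $1$. For $u\in B$ it is at least $b_m(u)+|1-b_m(u)|\ge1$. At $u=w_m$ it equals $1$, so $(w_m,\theta_0)$ solves \eqref{eq:min}. All $w_m$ lie in the weakly closed set $B$, which does not contain $u^\dagger$. Hence no subsequence of $(w_m)_m$ converges weakly to $u^\dagger$.

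\end{document}
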